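\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bX}{\mathbf{X}_n}
\newcommand{\one}{\mathbf{1}}
\newcommand{\GT}{\widehat{GT}_n}
\allowdisplaybreaks

\begin{document}

\title{\bf\Large On the inverse-square threshold for consistent estimation of the missing mass}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How heavy must the tail of a discrete distribution be for its missing mass to be estimable in relative error? Estimation is known to be impossible without assumptions, and possible under regular variation of any index $\alpha\in(0,1)$. We answer the question when the only assumption is a lower bound $p_{[j]}\ge q_j$ on the ordered masses, where $(q_j)$ is any positive nonincreasing sequence with sum less than one. If $\liminf_j j\sum_{i>j}q_i>0$, the Good--Turing estimator is strongly consistent on the whole class. Otherwise no estimator is consistent on it. For $q_j=cj^{-1/\alpha}$ the threshold is therefore $\alpha=1/2$. When $\alpha>1/2$, the minimax risk is of order $(\log n/n)^{1-1/(2\alpha)}$, polynomially larger than the rate $n^{-\alpha/2}$ of the regularly varying case. We find its exact constant, show that Good--Turing attains it, and extend the result to masses lying between two power laws. When $\alpha<1/2$, consistency can be guaranteed along a set of sample sizes of lower logarithmic density $\alpha/(1-\alpha)$, and no larger density can be guaranteed.
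\end{abstract}

\section{Introduction}

Is a heavy tail enough to estimate the probability that the next observation will be of a new type? Let $\bX=(X_1,\dots,X_n)$ be independent draws from an unknown discrete distribution $P=(p_i)$. The probability in question is the missing mass
\[
M_n=M_n(P,\bX)=\sum_i p_i\one(i\notin\bX).
\]
Its standard estimator, due to Good and Turing \cite{Goo53}, is $\GT=K_{n,1}/n$, where $K_{n,r}$ counts the types seen exactly $r$ times. In squared error the problem needs no assumption on $P$; see Rajaraman et al.\ \cite{Raj17} and, for the sharp constant, \cite{Min26}. Since $M_n$ tends to zero, we measure the error of an estimator $\hat M_n$ by the multiplicative loss
\[
L(\hat M_n,M_n)=\Big|\frac{\hat M_n}{M_n}-1\Big|.
\]

Under this loss, Mossel and Ohannessian \cite{Mos15} proved that no estimator is consistent for all $P$. Ohannessian and Dahleh \cite{Oha12} proved that $\GT$ is strongly consistent when $P$ is regularly varying with index $\alpha\in(0,1)$, that is, when the $j$th largest mass $p_{[j]}$ is $j^{-1/\alpha}$ times a slowly varying factor. Ben-Hamou et al.\ \cite{Ben17} and Grabchak and Zhang \cite{Gra17} gave further sufficient conditions. Ayed et al.\ \cite{Aye18} reproved the impossibility theorem with a Dirichlet process prior. With a stable prior they showed that $n^{-\alpha/2}$ is the best rate under regular variation, up to a slowly varying factor, and they asked for a uniform version of their upper bound. Favaro and Naulet \cite{Fav23} showed that regular variation alone permits no uniform bound, and that $\GT$ is rate optimal on classes defined by a second-order condition.

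The counterexamples to consistency in \cite{Mos15,Aye18} have roughly geometric tails. Both papers take this as the reason to assume a heavy tail, and Ayed et al.\ implement the assumption through regular variation. But regular variation asks for two things: that the masses be large, and that they decay smoothly. We determine how much of the theory survives when only the first requirement is kept, in the form $p_{[j]}\ge q_j$ for a given positive nonincreasing sequence $q$ with $\sum_jq_j<1$. We prove that: i) a consistent estimator exists on this class if and only if $\liminf_j j\sum_{i>j}q_i>0$, and then $\GT$ is strongly consistent; ii) for $q_j=cj^{-1/\alpha}$ with $\alpha>1/2$, the minimax risk is asymptotic to an explicit multiple of $(\log n/n)^{1-1/(2\alpha)}$, and $\GT$ attains it; iii) for $\alpha<1/2$, the largest lower logarithmic density of sample sizes along which consistency can be guaranteed is $\alpha/(1-\alpha)$. In particular, the impossibility theorem extends from geometric tails to tails heavier than any prescribed $o(j^{-2})$ sequence, and it fails for tails bounded below by a multiple of $j^{-2}$.

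Our lower bounds follow the strategy of Ayed et al.\ \cite{Aye18}, which is to show that the posterior law of $M_n$ is spread out. Our priors are different: they delete atoms at random from large blocks of equal masses. Block distributions are a familiar source of irregular occupancy counts; see Bogachev et al.\ \cite{Bog08} and Barbour and Gnedin \cite{Bar09}, and Zhang \cite{Zha18} for the relation between the tail and $n\E M_n$. We compute posteriors with the auxiliary gamma variable of James et al.\ \cite{Jam09}, and we pass to a single bad distribution by a category argument, in the spirit of Freedman \cite{Fre65}.

Section~\ref{sec:main} states the results, Section~\ref{sec:disc} discusses them, and Section~\ref{sec:proofs} proves them. Two auxiliary lemmas for the lower bounds are in Section~\ref{sec:app}. We use the following conventions.
\begin{itemize}
\item Distributions live on $\N$, and $d_{TV}$ is the total variation distance. Our upper bounds ignore the labels and our lower bounds need only countably many, so the results also hold for discrete distributions on $[0,1]$.
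\item An estimator is any sequence of maps $\hat M_n:\N^n\to[0,1]$. It is consistent at $P$ if its loss tends to zero in probability, and strongly consistent if this holds almost surely.
\item $T_P(j)=\sum_{i>j}p_{[i]}$ and $\nu(x)=\#\{i:p_i\ge x\}$.
\item For a given estimator and $A>1$, $F_{n,A}(P)=P^n(\hat M_n\notin[M_n/A,AM_n])$ is the probability of an error by more than a factor $A$.
\item $C$ is a constant that may change from line to line, and $\zeta(b)=\sum_jj^{-b}$.
\end{itemize}

\section{Main results}\label{sec:main}

Let $q=(q_j)_{j\ge1}$ be positive and nonincreasing. Put $Q(j)=\sum_{i>j}q_i$, assume $Q(0)<1$, and define
\[
\cP_q=\{P:\ p_{[j]}\ge q_j\text{ for all }j\},\qquad \theta(q)=\liminf_{j\to\infty}jQ(j)\in[0,\infty].
\]
This class is also a contamination neighbourhood in the sense of Huber \cite{Hub64}. Its members are the mixtures $Q(0)P'+(1-Q(0))P''$ in which $P'$ has masses $q_j/Q(0)$, under some labelling, and $P''$ is arbitrary.

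\begin{theorem}\label{thm:threshold}
Let $q$ be as above.
\begin{enumerate}
\item[(i)] $\GT$ is strongly consistent at every $P$ with $\liminf_jjT_P(j)>0$. In particular, if $\theta(q)>0$, it is strongly consistent at every $P\in\cP_q$.
\item[(ii)] If $\theta(q)=0$, then for every estimator there is $P\in\cP_q$ such that
\[
\limsup_nF_{n,A}(P)=1\qquad\text{for every }A>1.
\]
Such $P$ form a residual subset of $(\cP_q,d_{TV})$.
\item[(iii)] An estimator with $\sup_{P\in\cP_q}P^n(L(\hat M_n,M_n)>\epsilon)\to0$ for all $\epsilon>0$ exists if and only if $\theta(q)=\infty$. In that case $\GT$ has this property.
\end{enumerate}
\end{theorem}

Thus consistency under a power law of index $\alpha\ge1/2$ survives any proportion of contamination less than one. For $\alpha<1/2$, an arbitrarily small proportion defeats every estimator.

Here is an informal explanation of the threshold. With a small amount of mass one can raise the first $J\asymp n/\log n$ masses to a level of order $(\log n)/n$, so that all of them are observed. The lower bound then guarantees a missing mass of only $Q(J)$. Meanwhile a few atoms of mass of order $(\log n)/n\asymp1/J$ can escape the sample, and the data do not reveal how many did. These atoms are negligible only if $JQ(J)$ is large. When $0<\theta(q)<\infty$, a fixed distribution is still safe, because it cannot spend a fixed amount of mass in this way at infinitely many scales.

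The theorem also shows how many singletons are needed.

\begin{corollary}\label{cor:single}
$\GT$ is consistent at every $P$ with $\E_PK_{n,1}/\log n\to\infty$. If $\omega_n=o(\log n)$, no estimator is consistent at every $P$ that satisfies $\E_PK_{n,1}\ge\omega_n$ for all large $n$.
\end{corollary}

Corollary 5.3 of Ben-Hamou et al.\ \cite{Ben17} gives consistency when $\E K_{n,1}\to\infty$ and $\E K_{n,2}/\E K_{n,1}$ is bounded. The discussion in the arXiv version of \cite{Mos15} states this result with the first condition alone. Corollary~\ref{cor:single} shows that the first condition alone is not sufficient, whichever estimator is used.

\subsection{Minimax risk between two power laws}

Fix $1\le a<b$ and constants with $0<c_-\zeta(b)<1<c_+$. Let
\[
\cP_{a,b}=\{P:\ c_-j^{-b}\le p_{[j]}\le c_+j^{-a}\text{ for all }j\},\qquad
R_n=\inf_{\hat M_n}\sup_{P\in\cP_{a,b}}\E_PL(\hat M_n,M_n).
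\]
Every distribution satisfies $p_{[j]}\le1/j$, so $\cP_{1,b}$ is the class $\cP_q$ with $q_j=c_-j^{-b}$. Put $\kappa=c_+$ if $a>1$ and $\kappa=1-c_-\zeta(b)$ if $a=1$, and define
\begin{equation}\label{eq:scales}
\Lambda_n=\frac{b-a}{a}\log n,\qquad J_n=\Big(\frac{\kappa n}{\Lambda_n}\Big)^{1/a},\qquad t_n=\frac{c_-}{(b-1)\kappa}\,J_n^{\,a+1-b}.
\end{equation}

\begin{theorem}\label{thm:minimax}
Under these assumptions the following hold.
\begin{enumerate}
\item[(i)] If $b<a+1$, then
\[
R_n\sim\sup_{P\in\cP_{a,b}}\E_PL(\GT,M_n)\sim\frac1{\sqrt{2\pi t_n}}.
\]
If moreover $a>1$, then for every estimator there is a fixed $P\in\cP_{a,b}$ with
$\limsup_n\sqrt{2\pi t_n}\,\E_PL(\hat M_n,M_n)\ge1$.
\item[(ii)] If $b=a+1$, then $\liminf_nR_n>0$.
\item[(iii)] If $b>a+1$, then $R_n\to1$, which is the risk of the estimator $\hat M_n=0$.
\end{enumerate}
\end{theorem}

Since $\GT$ uses none of $a,b,c_-,c_+$, it attains the exact constant adaptively throughout case (i). For $a=1$ and $b=1/\alpha$ with $1/2<\alpha<1$, we obtain $R_n\asymp(\log n/n)^{1-1/(2\alpha)}$. This exponent is smaller than $\alpha/2$ by $(1-\alpha)^2/(2\alpha)$. The distributions that we use to bound $R_n$ from below all satisfy $p_{[j]}\sim Cj^{-b}$. Hence the statements about $R_n$ remain true if $\cP_{a,b}$ is intersected with the power-law class of index $1/b$ considered in \cite{Aye18}.

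\subsection{Sample sizes below the threshold}

Theorem~\ref{thm:threshold}(ii) gives failure along a subsequence. For power-law lower bounds we can say how large that subsequence may be. The lower and upper logarithmic densities of $G\subset\N$ are the lower and upper limits of $(\log N)^{-1}\sum_{n\in G,\,n\le N}1/n$.

\begin{theorem}\label{thm:density}
Let $q_j=cj^{-1/\alpha}$, where $0<\alpha<1/2$ and $0<c\,\zeta(1/\alpha)<1$.
\begin{enumerate}
\item[(i)] For every $P\in\cP_q$ there is a set of sample sizes, of lower logarithmic density at least $\alpha/(1-\alpha)$, along which $\GT/M_n\to1$ in probability.
\item[(ii)] For every estimator there is $P\in\cP_q$ such that, for all $A>1$ and $\epsilon>0$, the set $\{n:F_{n,A}(P)>1-\epsilon\}$ has upper logarithmic density at least $1-\alpha/(1-\alpha)$.
\end{enumerate}
\end{theorem}

\section{Discussion}\label{sec:disc}

The results separate the two parts of the regular variation assumption. For power laws of index $\alpha\ge1/2$, the size of the masses already gives consistency, and their regularity only improves the rate. For $\alpha<1/2$, some information beyond a lower bound is needed even for consistency. Theorem~\ref{thm:minimax} quantifies one kind of information: an upper power-law bound restores a vanishing minimax risk exactly when its exponent differs from that of the lower bound by less than one. Wherever our theorems allow estimation, $\GT$ achieves it.

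We have not determined the limit of $R_n$ when $b=a+1$. In that case the number of unseen block atoms in our construction has a Poisson limit, so the Gaussian argument for $\GT$ does not apply. It would also be of interest to extend Theorem~\ref{thm:threshold} to an arbitrary pair of lower and upper bounds on the ordered masses.

\section{Proofs}\label{sec:proofs}

Write $\lambda_i=np_i$ and
\[
u=u(n)=\sum_i\lambda_ie^{-\lambda_i},\qquad v=v(n)=\sum_i\lambda_i^2e^{-\lambda_i},\qquad m(t)=\sum_ip_ie^{-tp_i}.
\]
Then $u(n)=nm(n)$, and $m$ decreases to zero. Split the sums at $\lambda_i=2\log n$ and use $\sum_i\lambda_i=n$. For $n$ larger than an absolute constant this gives
\begin{equation}\label{eq:moments}
v\le2u\log n+1,\qquad\sum_i\lambda_i^3e^{-\lambda_i}\le4u\log^2n+1.
\end{equation}
If the sample size is an independent Poisson variable $N$ of mean $n$, the counts $Y_i$ of the types are independent Poisson variables with means $\lambda_i$. Since $\Pp(N=n)\ge1/(e\sqrt n)$, every event $E$ determined by the counts satisfies
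\begin{equation}\label{eq:transfer}
P^n(E)\le e\sqrt n\;\Pp\big((Y_i)\in E\big).
\end{equation}
We begin with two lemmas. The first says that $\GT$ is accurate when $u$ is much larger than $\log n$. The second bounds $u$ from below.

\begin{lemma}\label{lem:conc}
For $\epsilon\in(0,1)$ there is $n_\epsilon$ such that, for all $P$ and all $n\ge n_\epsilon$ with $u(n)\ge1$,
\[
P^n(|K_{n,1}-u|>\epsilon u)\le2e\sqrt n\,e^{-\epsilon^2u/3},\qquad
P^n(|nM_n-u|>\epsilon u)\le\frac{12\log n}{\epsilon^2u}.
\]
\end{lemma}

\begin{proof}
Under Poisson sampling the number of singletons is a sum of independent Bernoulli variables with total mean $u$. The first bound is Chernoff's inequality combined with \eqref{eq:transfer}.

For $0\le\lambda\le n$ we have $0\le e^{-\lambda}-(1-\lambda/n)^n\le\lambda^2e^{-\lambda}/n$. By \eqref{eq:moments}, $|n\E M_n-u|\le\epsilon u/2$ for large $n$. The events $\{i\notin\bX\}$ are pairwise negatively correlated, so $\operatorname{Var}(nM_n)\le v\le3u\log n$. Now apply Chebyshev's inequality.
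\end{proof}

\begin{lemma}\label{lem:count}
For $0<\eta\le1\le\Lambda$,
\begin{equation}\label{eq:count}
\nu(\eta/n)\le\nu(\Lambda/n)+ue^\Lambda/\eta,\qquad
\sum_{i:\lambda_i<\eta}\lambda_ie^{-\lambda_i}\ge e^{-\eta}nT_P(\nu(\eta/n)).
\end{equation}
Consequently, for $n\ge8$ and $x_n=(\log n)/(2n)$,
\begin{equation}\label{eq:ulower}
u(n)\ge\min\Big\{n^{1/4},\ e^{-1}nT_P\big(\nu(x_n)+\lceil n^{3/4}\rceil\big)\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
Each atom with $\eta\le\lambda_i<\Lambda$ contributes at least $\eta e^{-\Lambda}$ to $u$. The atoms with $\lambda_i<\eta$ have total mass $T_P(\nu(\eta/n))$. This proves \eqref{eq:count}. If $u<n^{1/4}$, the choice $\eta=1$, $\Lambda=\frac12\log n$ gives $\nu(1/n)\le\nu(x_n)+n^{3/4}$, and \eqref{eq:ulower} follows.
\end{proof}

For the category arguments, note that $P\mapsto p_{[j]}$ is continuous in total variation. Hence $\cP_q$ and $\cP_{a,b}$ are complete metric spaces. For each $\mathbf x\in\N^n$, the functions $P^n(\mathbf x)$ and $M_n(P,\mathbf x)>0$ are continuous on these spaces. Summing over $\mathbf x$ shows that $F_{n,A}(P)$ and $\E_PL(\hat M_n,M_n)$ are lower semicontinuous in $P$.

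\subsection{Proof of Theorem \ref{thm:threshold}}

\paragraph{Part (i).}
Suppose that $T_P(j)\ge\theta/j$ for $j\ge j_0$, with $0<\theta<\infty$, and put $h(n)=(\log n)/u(n)$. By \eqref{eq:ulower}, for $n\ge\max(8,j_0^{4/3})$,
\begin{equation}\label{eq:h}
h(n)\le\frac{2e}{\theta}\,x_n\nu(x_n)+\Big(1+\frac{2e}\theta\Big)\frac{\log n}{n^{1/4}}.
\end{equation}
For $k\ge2$ we have $x_{2^{k+1}}\le\frac34x_{2^k}$. Since $\nu$ is nonincreasing,
\[
\sum_{k\ge2}x_{2^k}\nu(x_{2^k})\le4\int_0^1\nu(x)\,dx=4.
\]
Therefore $\sum_kh(2^k)<\infty$. Moreover,
\begin{equation}\label{eq:dyadic}
h(n)\le2h(2^k)\frac{m(2^k)}{m(n)}\le2h(2^k)\qquad(2^{k-1}<n\le2^k).
\end{equation}
Thus $u(n)/\log n\to\infty$. The first bound of Lemma~\ref{lem:conc} is then summable in $n$, so $\GT/m(n)\to1$ almost surely.

It remains to show that $M_n/m(n)\to1$ almost surely. Fix $\epsilon\in(0,1)$. Let $n_1=1$, and let $n_{l+1}$ be the least $n$ with $m(n)\le m(n_l)/(1+\epsilon)$. Since
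\[
0\le1-\frac{m(n+1)}{m(n)}\le\frac{v(n)}{nu(n)}\to0,
\]
we have $m(n_l)/m(n_{l+1})\to1+\epsilon$. By \eqref{eq:dyadic} and a geometric series,
\[
\sum_{l:\,2^{k-1}<n_l\le2^k}h(n_l)\le\frac{2(1+\epsilon)}{\epsilon}h(2^k).
\]
Hence $\sum_lh(n_l)<\infty$. The second bound of Lemma~\ref{lem:conc} and the Borel--Cantelli lemma give $M_{n_l}/m(n_l)\to1$ almost surely. Both $M_n$ and $m(n)$ are nonincreasing, so almost surely all limit points of $M_n/m(n)$ lie in $[(1+\epsilon)^{-1},1+\epsilon]$. Let $\epsilon\downarrow0$ along a sequence.

\paragraph{A prior near a given distribution.}
Fix $P_0\in\cP_q$, with ordered masses $p_{[j]}$, and $\epsilon\in(0,1/4)$. The numbers
$r_j=(1-\epsilon)p_{[j]}+\epsilon q_j/Q(0)$
sum to one. Since $Q(0)<1$, there is $\eta\in(0,\epsilon)$ with
\begin{equation}\label{eq:slack}
(1-\eta)r_j\ge(1+\eta)q_j\qquad\text{for all }j.
\end{equation}
Fix also an integer $d\ge1$ and a number $\rho\ge2$. For large $J$ put $n=\lceil8\eta^{-1}J\log J\rceil$, and introduce the following atoms.
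\begin{itemize}
\item For $j\le J$, a fixed atom of weight $\max\{(1-\eta)r_j,\ 2(\log n)/n\}$, on the label of the $j$th largest mass of $P_0$.
\item For $j>J$, a fixed atom of weight $2q_j$.
\item For $s=1,\dots,d$, a block of $2\lceil\epsilon e^{\ell_s}\rceil$ optional atoms of weight $\ell_s/n$, where $\ell_s=\rho^{-s}\log n$.
\end{itemize}
The last two groups receive distinct unused labels. Keep each optional atom independently with probability $1/2$, and let $W$ be the total weight of the fixed and retained atoms. The first group weighs at most $1-\eta+2J(\log n)/n=1-3\eta/4+o(1)$. The other groups weigh $o(1)$, since $e^{\ell_s}\le\sqrt n$. We may therefore increase the weight of the first atom so that $\E W=1$. Dividing by $W$ gives a random distribution $P_\xi$ to which Lemma~\ref{lem:prior} applies. In particular $W\to1$ in probability as $J\to\infty$.

On the event $W\le1+\eta$, the $j$th fixed atom has probability at least $q_j$, so $P_\xi\in\cP_q$. On the same event, for large $J$,
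\[
d_{TV}(P_\xi,P_0)\le1-\frac{(1-\eta)(1-\epsilon)}{1+\eta}\big(1-T_{P_0}(J)\big)\le4\epsilon.
\]
Let $U_s$ be the number of retained but unseen atoms in block $s$, and let $\cG$ be the $\sigma$-field of Lemma~\ref{lem:prior}, with respect to which the sample is measurable. By that lemma, the conditional law of $(U_1,\dots,U_d)$ given $\cG$ converges in probability to that of independent Poisson variables with mean $\epsilon$. We have
\begin{equation}\label{eq:rep}
W\frac{nM_n}{\log n}=H+\sum_{s=1}^d\rho^{-s}U_s,
\end{equation}
where $H\ge0$ is the contribution of the unseen fixed atoms and is a function of the sample. When $W\le1+\eta$, the probability of missing one of the first $J$ fixed atoms is at most $Jn^{-2/(1+\eta)}\to0$. So, with probability tending to one,
\begin{equation}\label{eq:H}
H\le\frac{2nQ(J)}{\log n}\le\frac{17}{\eta}JQ(J).
\end{equation}

\paragraph{Part (ii).}
Fix $A>1$. Choose $d$ with $e^{-d\epsilon}<\epsilon$, put $\rho=5dA^2$, and let $J\to\infty$ along a sequence with $JQ(J)\to0$. Then $H\to0$ in probability.

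The event $1\le\sum_sU_s\le d$ has probability at least $1-2\epsilon-o(1)$. On this event let $I$ be the least $s$ with $U_s>0$. The sum in \eqref{eq:rep} lies between $\rho^{-I}$ and $d\rho^{-I}$. Apart from a further event of probability $o(1)$, we therefore have
\[
\frac{nM_n}{\log n}\in\mathcal I_I,\qquad\text{where }\mathcal I_s=\big[\tfrac12\rho^{-s},\,2d\rho^{-s}\big].
\]
Put $y=n\hat M_n/\log n$. Since $\rho>4dA^2$, the interval $[y/A,Ay]$ meets at most one $\mathcal I_s$, and its index is $\cG$-measurable. For each $s$, $\Pp(U_s>0\mid\cG)\le\epsilon+o_\Pp(1)$. It follows that
\[
\Pp\big(\hat M_n\in[M_n/A,AM_n]\big)\le3\epsilon+o(1).
\]
Hence there are arbitrarily large $n$ for which some $P\in\cP_q$ satisfies $d_{TV}(P,P_0)\le4\epsilon$ and $F_{n,A}(P)>1-4\epsilon$. As $P_0$, $\epsilon$ and $A$ were arbitrary, the open sets
\[
\bigcup_{n\ge k}\{P\in\cP_q:F_{n,k}(P)>1-1/k\},\qquad k\ge2,
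\]
are dense. By Baire's theorem their intersection is residual and nonempty. Each of its elements has the stated property.

\paragraph{Part (iii).}
If $\theta(q)=\infty$, then \eqref{eq:h} holds for arbitrarily large $\theta$, with $j_0$ independent of $P\in\cP_q$. Since $x\nu(x)\le1$, we get $\sup_{\cP_q}h(n)\to0$. Lemma~\ref{lem:conc} gives uniform consistency of $\GT$.

If $\theta(q)<\infty$, use the prior above with $d=1$, $\rho=2$, and any fixed $P_0$ and $\epsilon$, along a sequence on which $JQ(J)$ is bounded. Equation \eqref{eq:rep} reads $(2n/\log n)WM_n=2H+U_1$, and \eqref{eq:H} bounds $H$. By Lemma~\ref{lem:prior}(iii), the loss of any estimator exceeds some $\epsilon_0>0$ with probability bounded away from zero. Since $\Pp(P_\xi\in\cP_q)\to1$, uniform consistency is impossible.\qed

\subsection{Proof of Corollary \ref{cor:single}}

We have $\E K_{n,1}=\sum_i\lambda_i(1-p_i)^{n-1}\le eu(n)$, so the first assertion follows from Lemma~\ref{lem:conc}.

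For the second, choose a nonincreasing sequence $\gamma_j\in(0,1]$ with $\gamma_j\to0$ and $\gamma_n\log n/\max(\omega_n,1)\to\infty$. Put $q_j=\gamma_j/(2j^2)$. Then $Q(0)<1$ and $\gamma_{2j}/8\le jQ(j)\le\gamma_j/2$. By Theorem~\ref{thm:threshold}(ii), no estimator is consistent on $\cP_q$. On the other hand $\nu(x_n)\le2n/\log n$, so \eqref{eq:ulower} gives $u(n)\ge\gamma_n(\log n)/C$ for all $P\in\cP_q$ and large $n$. Finally, $\E K_{n,1}\ge n\E M_n\ge u(n)/2$ for large $n$, by the proof of Lemma~\ref{lem:conc}. Thus every $P\in\cP_q$ eventually satisfies $\E K_{n,1}\ge\omega_n$.\qed

\subsection{Proof of Theorem \ref{thm:minimax}}

Put $q_j=c_-j^{-b}$, so that $Q(j)\sim c_-j^{1-b}/(b-1)$, and let $s_n=\Lambda_nt_n$. From \eqref{eq:scales},
\begin{equation}\label{eq:sn}
s_n=\frac{c_-\,nJ_n^{1-b}}{b-1}=n^{(a+1-b)/a+o(1)},\qquad J_ne^{-\Lambda_n}=s_nn^{o(1)}.
\end{equation}

\paragraph{The largest relative variance.}
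Assume $b<a+1$. We claim that, uniformly over $\cP_{a,b}$,
\begin{equation}\label{eq:var}
u\ge(1-o(1))s_n,\qquad\frac{u+v}{u^2}\le\frac{1+o(1)}{4t_n}.
\end{equation}
First, uniformly over the class,
\begin{equation}\label{eq:nu}
\nu(x)\le(1+o(1))(\kappa/x)^{1/a}\qquad(x\downarrow0).
\end{equation}
For $a>1$ this is immediate. For $a=1$ it follows from $x\nu(x)\le1-\sum_{j\le k}q_j+kx$, on letting $x\to0$ and then $k\to\infty$.

If $u\ge s_n\log n$, then \eqref{eq:moments} gives $(u+v)/u^2=O(1/s_n)=o(1/t_n)$. Suppose that $u<s_n\log n$, and fix $\epsilon\in(0,1/2)$. Write $u=u_-+u_+$, where $u_-$ comes from the atoms with $\lambda_i<\epsilon$. Apply \eqref{eq:count} with $\eta=\epsilon$ and $\Lambda=(1-\epsilon)\Lambda_n$. By \eqref{eq:sn}, $ue^\Lambda=o(J_n)$. By \eqref{eq:nu}, therefore, $\nu(\epsilon/n)\le(1+o(1))(1-\epsilon)^{-1/a}J_n$, and
\begin{equation}\label{eq:uminus}
u_-\ge(1-o(1))\,e^{-\epsilon}(1-\epsilon)^{(b-1)/a}s_n.
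\end{equation}
The atoms with $\lambda_i>(1+\epsilon)\Lambda_n$ contribute to $v$ at most
\[
\nu(\Lambda_n/n)(2\Lambda_n)^2e^{-(1+\epsilon)\Lambda_n}=o(s_n).
\]
Thus $v\le\epsilon u_-+(1+\epsilon)\Lambda_nu_++o(s_n)$. Since $u^2\ge4u_-u_+$, for large $n$ we obtain
\[
\frac{u+v}{u^2}\le\frac3u+\frac{(1+\epsilon)\Lambda_n}{4u_-}.
\]
Insert \eqref{eq:uminus} and let $\epsilon\downarrow0$. This proves \eqref{eq:var}.

\paragraph{The upper bound in (i).}
We use a quantitative form of the classical normal approximation for the Good--Turing error (Esty \cite{Est83}). For fixed $n$ put $\Delta_k=K_{k,1}-nM_k$. At the Poisson sample size $N$,
\[
\Delta_N=\sum_iV_i,\qquad V_i=\one(Y_i=1)-\lambda_i\one(Y_i=0).
\]
The $V_i$ are independent and centred. Their total variance is $\sigma^2=u+v$, and $\sum_i\E|V_i|^3\le Cu\log^2n$ by \eqref{eq:moments}. The $L^1$ Berry--Esseen theorem \cite[Chapter 4]{Che11} bounds the Wasserstein distance between a sum of independent centred variables $V_i$ and the centred normal law with the same variance $\sigma^2$ by $C\sum_i\E|V_i|^3/\sigma^2$. It extends to our infinite sum by $L^2$ convergence. Hence
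\begin{equation}\label{eq:BE}
\E|\Delta_N|\le\sqrt{2(u+v)/\pi}+C\log^2n.
\end{equation}

A draw changes $\Delta_k$ only if its type is new or was a singleton. Therefore
\[
\E|\Delta_{k+1}-\Delta_k|=\sum_i\big[p_i(1+np_i)(1-p_i)^k+kp_i^2(1-p_i)^{k-1}\big].
\]
Let $|k-n|\le n^{2/3}$, with $n$ large. Then $(1-p_i)^{k-1}$ is at most $2e^{-\lambda_i}$ if $\lambda_i\le4\log n$, and at most $n^{-2}$ otherwise. So the last sum is at most $C(u+v+1)/n\le Cu(\log n)/n$. For every $k$ the increment is at most $n+1$ in absolute value. Using $\E|N-n|\le\sqrt n$ and the Poisson tail bound outside $|N-n|\le n^{2/3}$, we get
\[
\E|\Delta_N-\Delta_n|\le Cu\frac{\log n}{\sqrt n}+o(1).
\]
The exponent $(a+1-b)/a$ in \eqref{eq:sn} lies in $(0,1)$. Together with \eqref{eq:var} and \eqref{eq:BE}, this gives, uniformly over the class,
\begin{equation}\label{eq:num}
\frac{\E|\Delta_n|}{u}\le\sqrt{\frac2\pi}\,\frac{\sqrt{u+v}}u+\frac{C\log^2n}{s_n}+\frac{C\log n}{\sqrt n}\le\frac{1+o(1)}{\sqrt{2\pi t_n}}.
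\end{equation}

The loss of $\GT$ is $|\Delta_n|/(nM_n)$. The inequality $e^{-y}\le1-y+y^2/2$ for $y\ge0$ gives $\E e^{-znM_N}\le e^{-zu+z^2v/2}$ for $z\ge0$. By \eqref{eq:transfer} and \eqref{eq:var}, for fixed $\epsilon\in(0,1)$ and large $n$,
\[
P^n(nM_n<(1-\epsilon)u)\le e\sqrt n\,e^{-\epsilon^2u^2/(2v)}\le e\sqrt n\,e^{-\epsilon^2t_n}.
\]
Always $M_n\ge Q(n)$, so the loss is at most $1+1/Q(n)$, which is polynomial in $n$. The last event thus contributes $o(t_n^{-1/2})$ to the risk. On its complement use \eqref{eq:num}, and then let $\epsilon\downarrow0$. The maximal risk of $\GT$ is at most $(1+o(1))(2\pi t_n)^{-1/2}$.

\paragraph{The prior for (i) and (ii).}
Assume $b\le a+1$. For sufficiently small $\epsilon>0$, with $(1-\epsilon)c_+>1$, we choose a number $\kappa'>0$ and a nonincreasing sequence $r$ such that
\begin{equation}\label{eq:base}
(1+\epsilon)q_j\le r_j\le(1-\epsilon)c_+j^{-a}\ \text{ for all }j,\qquad r_j=(1+\epsilon)q_j\ \text{ for large }j.
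\end{equation}
If $a=1$, take $r_j=(1+\epsilon)q_j$ and $\kappa'=1-\sum_jr_j$.

If $a>1$, take $\kappa'=(1-\epsilon)\kappa$, and start from any $P_0\in\cP_{a,b}$ and $\eta\in(0,1)$. With $p_{[j]}$ the ordered masses of $P_0$, the sequence $(1-\eta)p_{[j]}+\eta j^{-b}/\zeta(b)$ satisfies the inequalities in \eqref{eq:base} for all small $\epsilon$. Replace a tail of this sequence, of mass less than $\eta$, by $(1+\epsilon)q_j$, and add the lost mass to the first term. The result $r$ satisfies \eqref{eq:base} and sums to one. Placed on the labels of $P_0$, it is within distance $2\eta$ of $P_0$.

In both cases $\kappa'\le(1-\epsilon)c_+$, and $\kappa'\to\kappa$ as $\epsilon\to0$. Put
\[
J=\lfloor(\kappa'n/\Lambda_n)^{1/a}\rfloor,\qquad J'=J-\lceil J^{2/3}\rceil,\qquad D=\sum_{j>J'}r_j\sim(1+\epsilon)Q(J).
\]
Since $J/(nD)=n^{(b-a)/a+o(1)}$, for large $n$ the equation $J\ell e^{-\ell}=nD$ has a solution $\ell\sim\Lambda_n$. Set $x=\ell/n$ and
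\begin{equation}\label{eq:mu}
\mu=Je^{-\ell}=D/x\sim(1+\epsilon)(\kappa/\kappa')^{(b-1)/a}\,t_n.
\end{equation}
Let $j_n=\#\{j:r_j\ge x\}$. Then $j_n\to\infty$ and $j_n=n^{1/b+o(1)}=o(J)$.

Take fixed atoms of weights $r_j$ for $j\le j_n$ and for $j>J'$, and one block of $2J$ optional atoms of weight $x$. When $a>1$, the first $j_n$ atoms keep their labels from $P_0$. The expected total weight tends to one, because $Jx\to\kappa'$ if $a=1$ and $Jx\to0$ if $a>1$. Change the first weight by $o(1)$ to make $\E W=1$, and define $P_\xi$ as in Lemma~\ref{lem:prior}.

We check that $\Pp(P_\xi\in\cP_{a,b})\to1$. With probability tending to one, the number $N'$ of retained block atoms satisfies $J'\le N'\le J+J^{2/3}$. List the first $j_n$ fixed atoms, then the retained block atoms, then the remaining fixed atoms.
\begin{itemize}
\item The first group obeys the inequalities in \eqref{eq:base}, up to the $o(1)$ change of the first weight.
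\item A block atom in position $j$ has weight $x>r_j\ge(1+\epsilon)q_j$, and $xj^a\le\kappa'+o(1)$.
\item For $i>J'$, the atom of weight $r_i=(1+\epsilon)q_i$ has a position $j\in[i,2i]$. Its weight is at least $(1+\epsilon)q_j$, and is $o(j^{-a})$ uniformly in $i$.
\end{itemize}
Since $W\to1$ in probability, the normalized list lies between the two bounds with probability tending to one. Both bounds are nonincreasing, so the same is true of its decreasing rearrangement.

Let $S$ be the weight of the observed atoms, $H$ the weight of the unseen fixed atoms, and $U$ the number of retained but unseen block atoms. Then $S$ and $H$ are functions of the sample, and
\[
W=S+H+xU,\qquad M_n=g(U),\qquad g(y)=\frac{H+xy}{S+H+xy}.
\]
We claim that $H/D\to1$ in probability. Condition on a realization of $\xi$ with $|W-1|\le\ell^{-2}$, an event of probability tending to one. The function $w\mapsto we^{-nw/W}$ decreases for $w\ge x$. So the expected unseen weight of the first $j_n$ atoms is at most $j_nxe^{-\ell/W}=(1+o(1))Dj_n/J=o(D)$. Each fixed atom with index above $J'$ is seen with probability at most $nr_{J'}/W=n^{1-b/a+o(1)}\to0$. This proves the claim. By Lemma~\ref{lem:prior}, $xU=O_\Pp(D)$, so also $S\to1$ in probability.

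\paragraph{The lower bounds in (i) and (ii).}
If $b=a+1$, then $\mu$ converges to a number in $(0,\infty)$, and $WM_n/x=H/x+U$ with $H/x=\mu+o_\Pp(1)$. Parts (ii) and (iii) of Lemma~\ref{lem:prior} give $\liminf R_n>0$.

Let $b<a+1$, so that $\mu\to\infty$. Given $\cG$, the variable $U$ is binomial, with mean $\tilde\mu=\mu(1+o_\Pp(1))$ and variance $\mu(1+o_\Pp(1))$. Uniformly for $|y-\tilde\mu|\le\mu^{2/3}$,
\[
(\log g)'(y)=\frac{x}{H+xy}-\frac{x}{S+H+xy}=\frac{1+o_\Pp(1)}{2\mu},
\]
where we used $x\mu=D\to0$. Fix $z>0$ and any estimator. The inequality $L(\hat M_n,M_n)\le z/\sqrt\mu$ confines $\log g(U)$ to a $\cG$-measurable interval of length $(2z+o(1))/\sqrt\mu$. Unless $|U-\tilde\mu|>\mu^{2/3}$, which has probability $o(1)$, it therefore confines $U$ to a $\cG$-measurable interval of length at most $(4z+o_\Pp(1))\sqrt\mu$.

Let $Z$ be standard normal. Among intervals of a given length, the centred one has the largest normal probability. The normal approximation to the binomial law thus gives
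\[
\liminf_n\Pp\big(\sqrt\mu\,L(\hat M_n,M_n)>z\big)\ge\Pp(|Z|>2z).
\]
Integrate in $z$ and apply Fatou's lemma. For any events $E_n$ with $\Pp(E_n)\to1$,
\begin{equation}\label{eq:lower}
\liminf_n\sqrt\mu\;\E\big[L(\hat M_n,M_n)\one_{E_n}\big]\ge\tfrac12\E|Z|=\frac1{\sqrt{2\pi}}.
\end{equation}
Take $E_n=\{P_\xi\in\cP_{a,b}\}$, use \eqref{eq:mu}, and let $\epsilon\downarrow0$. Since the sequence $\hat M_n$ was arbitrary, $\liminf_n\sqrt{2\pi t_n}\,R_n\ge1$.

If $a>1$, then $d_{TV}(P_\xi,r)\to0$ in probability, so we may add the condition $d_{TV}(P_\xi,P_0)<3\eta$ to $E_n$. Here $P_0$ and $\eta$ are arbitrary, and $\epsilon$ may be taken arbitrarily small. Hence the open sets
\[
\bigcup_{n\ge k}\big\{P\in\cP_{a,b}:\sqrt{2\pi t_n}\,\E_PL(\hat M_n,M_n)>1-1/k\big\},\qquad k\ge2,
\]
are dense. Any $P$ in their intersection satisfies the last assertion of (i).

\paragraph{Part (iii).}
The estimator $0$ shows that $R_n\le1$. Choose $\beta$ with $1/(b-1)<\beta<1/a$, and put $J=\lfloor n^\beta\rfloor$ and $x=(\log^2n)/n$. Then $xJ^a\to0$ and $nQ(J)\to0$. Let $P'$ be proportional to $\max\{j^{-b}/\zeta(b),x\}$ on $\{1,\dots,J\}$; the normalizing constant tends to one. Let $P''(j)=q_j/Q(J)$ for $j>J$.

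Apply Lemma~\ref{lem:hidden} with $y=Q(J)$ and fixed $A$ and $d$. For large $n$, all the resulting distributions $P_s$ belong to $\cP_{a,b}$. Indeed $c_-<1/\zeta(b)<c_+$ and $xJ^a\to0$, and their masses beyond $J$ are $(2A^2)^sq_j$. One of them has $F_{n,A}(P_s)\ge1-1/d-o(1)$. An error by more than a factor $A$ costs at least $1-1/A$, so $\liminf R_n\ge(1-1/A)(1-1/d)$. Let $A,d\to\infty$.\qed

\subsection{Proof of Theorem \ref{thm:density}}

Put $b=1/\alpha>2$ and $\delta=1/(b-1)=\alpha/(1-\alpha)$.

\paragraph{Part (i).}
Let $G=\{n:u(n)\ge\log^2n\}$. Lemma~\ref{lem:conc} gives consistency along $G$, so it remains to bound its density.

Let $N\notin G$ be large. By \eqref{eq:count}, $\log^2N>e^{-1}NQ(\nu(1/N))$, whence $\nu(1/N)\ge N^{\delta-o(1)}$. On the other hand,
\[
\tfrac12\nu(1/N)\le\sum_i(1-e^{-Np_i})=\int_0^Nm(t)\,dt\le1+\sum_{n=1}^{N}\frac{u(n)}n.
\]
So some $n_*\le N$ has $u_*:=u(n_*)\ge N^{\delta-o(1)}$. For $n\le n_*$, monotonicity of $m$ gives $u(n)\ge nu_*/n_*$. Therefore $G$ contains every integer in $[n_*(\log^2N)/u_*,\,n_*]$. The left endpoint is at least one, because $u_*\le n_*$. Thus
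\[
\sum_{n\in G,\,n\le N}\frac1n\ge\log\frac{u_*}{\log^2N}-O(1)\ge(\delta-o(1))\log N.
\]
For general $N$, let $N'$ be the largest integer not exceeding $N$ that is not in $G$, with $N'=1$ if there is none. For each $\epsilon>0$ the sum up to $N$ is at least
\[
(\delta-\epsilon)\log N'+\log(N/N')-C_\epsilon\ge(\delta-\epsilon)\log N-C_\epsilon.
\]

\paragraph{Part (ii).}
For $k\ge2$, let $O_k$ be the set of $P\in\cP_q$ such that, for some $N\ge k$,
\[
\sum_{n\le N}\frac1n\one\big(F_{n,k}(P)>1-1/k\big)>(1-\delta-1/k)\log N.
\]
This set is open by lower semicontinuity. Every $P\in\bigcap_kO_k$ has the required property, so it suffices to prove that $O_k$ is dense.

Fix $P_0\in\cP_q$ and $\epsilon\in(0,1/4)$, and take $r$ and $\eta$ as in \eqref{eq:slack}. On the labels of the $J$ largest masses of $P_0$, define $P'$ by assigning the masses $(1-\eta)r_j$ and spreading the remaining mass uniformly. Every mass of $P'$ is at least $\eta/J$. Let $P''$ have masses $q_j/Q(J)$, $j>J$, on other labels. Apply Lemma~\ref{lem:hidden} with $y=Q(J)$, $A=k$ and $d=4k^2$. For large $J$, all $P_s$ belong to $\cP_q$ and lie within distance $4\epsilon$ of $P_0$.

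Uniformly for $n\in I_J=[J\log^2J,\ J^{b-1}/\log J]$, the bound in that lemma is $1/d+o(1)$. Average over $n\in I_J$ with weights proportional to $1/n$. For large $J$ there is an $s$ for which the average of $1-F_{n,k}(P_s)$ is at most $2/d$. By Markov's inequality, the $n\in I_J$ with $F_{n,k}(P_s)\le1-1/k$ carry at most a fraction $2k/d=1/(2k)$ of the weight. With $N=\lfloor J^{b-1}\rfloor$,
\[
\sum_{n\in I_J}\frac1n\sim(b-2)\log J\sim(1-\delta)\log N.
\]
Hence $P_s\in O_k$ for large $J$.\qed

\section{Appendix}\label{sec:app}

Let $(w_i)_{i\in\N}$ be summable nonnegative weights, infinitely many of them positive, and let $B$ be a finite set of optional labels. Let $\xi_i$, $i\in B$, be independent Bernoulli$(1/2)$ variables, and put $\xi_i=1$ for $i\notin B$. Define
\[
W=\sum_i\xi_iw_i,\qquad P_\xi(i)=\xi_iw_i/W.
\]
Given $\xi$, draw $\bX$ from $P_\xi^n$ and, independently, a gamma variable $\tau$ with shape $n$ and rate $W$. Let $\cG=\sigma(\bX,\tau)$, and let $\Pp$ denote the joint law.

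\begin{lemma}\label{lem:prior}
Consider such priors along a sequence $n\to\infty$, with $\E W=1$. Suppose that $B$ consists of a fixed number of blocks, and that block $s$ has $2J_s$ labels of weight $\ell_s/n$, where $J_s\to\infty$, $\ell_s\to\infty$ and $\ell_s=O(\log n)$. Let $U_s$ count the labels $i$ in block $s$ with $\xi_i=1$ and $i\notin\bX$.
\begin{enumerate}
\item[(i)] $W=1+O_\Pp(\sqrt{(\log n)/n})$.
\item[(ii)] Given $\cG$, the $U_s$ are independent binomial variables, with success probabilities $o_\Pp(1)$ and means $(1+o_\Pp(1))J_se^{-\ell_s}$.
\item[(iii)] Suppose that $J_1e^{-\ell_1}\to\mu_0\in(0,\infty)$ and that $c_nWM_n=H+U_1$ for constants $c_n>0$, where $H\ge0$ is $\cG$-measurable and $\Pp(H\le H_0)\to1$ for a constant $H_0>0$. Then there is $\epsilon_0>0$ such that every estimator satisfies
\[
\liminf_n\Pp\big(L(\hat M_n,M_n)>\epsilon_0\big)\ge e^{-\mu_0}\min(1,\mu_0).
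\]
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\E W=1$, we have $W\le\sum_iw_i\le2$. So $\operatorname{Var}W=\frac14\sum_{i\in B}w_i^2=O((\log n)/n)$, which gives (i).

Given $\xi$, the joint density of $(\bX,\tau)$ is
\[
\frac{\tau^{n-1}}{(n-1)!}\prod_{k=1}^n\xi_{X_k}w_{X_k}\prod_ie^{-\tau\xi_iw_i}.
\]
It factorizes in the $\xi_i$. Given $\cG$, the variables $\xi_i$ with $i\in B\setminus\bX$ are therefore independent Bernoulli variables with parameters $1/(1+e^{\tau w_i})$. As $W\tau$ is gamma with shape $n$ and rate one, (i) gives $\tau/n=1+O_\Pp(\sqrt{(\log n)/n})$. Hence $\tau\ell_s/n=\ell_s+o_\Pp(1)$, and the parameter in block $s$ is $(1+o_\Pp(1))e^{-\ell_s}$. The number of unseen labels in that block is the number of deleted labels plus $U_s$. The former is $J_s(1+o_\Pp(1))$, and $\E U_s\le2J_se^{-\ell_s/2}=o(J_s)$ because $W\le2$. This proves (ii).

For (iii), choose $\epsilon_0\in(0,1)$ so that $\gamma=(1+\epsilon_0)/(1-\epsilon_0)$ satisfies $\gamma^2<1+1/H_0$. If $|W-1|\le\epsilon_0$ and the loss is at most $\epsilon_0$, then $H+U_1\in[c_n\hat M_n/\gamma,\ \gamma c_n\hat M_n]$. When $H\le H_0$, this $\cG$-measurable interval cannot contain both $H$ and $H+1$. By (ii), the conditional probabilities of $U_1=0$ and $U_1=1$ converge in probability to $e^{-\mu_0}$ and $\mu_0e^{-\mu_0}$.
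\end{proof}

The last lemma is a many-point form of an observation of Mossel and Ohannessian, recalled in \cite[Section 3]{Fav23}: a component that is never sampled cannot have its mass estimated.

\begin{lemma}\label{lem:hidden}
Let $P'$ have $J$ atoms, each of mass at least $x$, and let $P''$ have support disjoint from that of $P'$. For $A>1$, $y>0$ and $s=1,\dots,d$, put $y_s=(2A^2)^sy$. Assume $y_d<1$, and let $P_s=(1-y_s)P'+y_sP''$. Then every estimator satisfies
\[
\frac1d\sum_{s=1}^d\big(1-F_{n,A}(P_s)\big)\le\frac1d+ny_d+Je^{-nx}.
\]
\end{lemma}

\begin{proof}
Let $E_s$ be the event that the set of observed labels equals the support of $P'$ and that $\hat M_n\in[y_s/A,Ay_s]$. These events are disjoint. Under $P_s$, the sample leaves the support of $P'$ with probability at most $ny_d$. On samples within that support, $P_s^n\le(P')^n$. If such a sample covers the support, then $M_n=y_s$. Therefore
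\[
1-F_{n,A}(P_s)\le ny_d+Je^{-nx}+(P')^n(E_s).
\]
Average over $s$.
\end{proof}

\end{document}
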